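# Structured Prediction without Collective Stability: Learning from One Example by Splicing

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for learning a structured predictor from one large example require inference, or a surrogate loss, to be stable under changes to the input. Exact MAP inference has no such stability. We prove that none is needed. Suppose the data come from an unknown pairwise Markov random field on a known graph of degree $\Delta$, with interaction strength at most a universal constant over $\Delta$. Then one example suffices to compete with any class of joint predictors of small Rademacher complexity, however sensitive its members are. The learner splices patches of the training example into the test input and minimizes a signed empirical loss on them. The signed weights come from a syndrome decoder, and they cancel the bias caused by the seams without any knowledge of the potentials. The condition on the interaction strength is optimal up to the constant, and the usual bound on the mixing matrix cannot replace it. As a consequence, exact MAP and marginal inference in templated models with integer features are agnostically learnable from one example, with unrestricted weights.

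## 1. Introduction

Structured predictors are often trained on a single network, image or corpus. London et al. (2013) asked when the size of one example can substitute for a large sample. They proposed three conditions: weak dependence in the data, low complexity of the hypothesis class, and *collective stability*, meaning that one input has a bounded total effect on the predictions. The third condition excludes the most familiar structured predictor. As they observe, changing one input can change every coordinate of a MAP assignment.

The obstacle is real. The loss of an unstable predictor need not concentrate, so one example does not reveal its risk. Even with independent variables and two hypotheses, one cannot reliably tell which hypothesis is better. We show that it is nevertheless possible to *predict* as well as the better one. The idea is to copy some labeled training sites into the test input. A single run of a hypothesis then produces both predictions that can be checked and predictions that will be used. With dependent data the copied patches leave seams, which an unstable hypothesis may detect and exploit. Our main work is to cancel their effect.

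We prove three kinds of results.

- **Learning without stability.** On any bounded-degree graph with weak interactions, one example gives vanishing excess risk (Theorem 2). We assume no stability, locality, margin, stationarity or realizability. If the class produces at most $e^M$ outputs on each input, an example of size $C(\epsilon,\Delta)M^2$ gives excess risk $\epsilon$.
- **Faster rates in special cases.** We obtain polynomial rates for independent sites, for chains with any finite interaction strength, and, up to a constant factor in the risk, for unknown graphs (Theorem 3).
- **Necessity of the conditions.** Learning fails at interaction strength $C/\Delta$, and it fails under the mixing condition of London et al. (Theorem 4).

## 2. Preliminaries

Let $G=(V,E)$ be a graph on $V=[n]$ with maximum degree at most $\Delta\ge2$ and graph distance $\operatorname{dist}$. Let $B_r(v)$ be the ball of radius $r$ around $v$, and let $b_r\triangleq\max_v|B_r(v)|$. The set of edges with exactly one endpoint in $S$ is $\partial S$.

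An example is a vector $\mathbf Z=(Z_v)_{v\in V}$ with coordinates in a standard Borel space. The input $X_v$ and label $Y_v$ are functions of $Z_v$, which may also have hidden components. Its law is

$$\mathbb P(d\mathbf z)\propto\exp\Big(\sum_{uv\in E}\psi_{uv}(z_u,z_v)\Big)\prod_{v}\nu_v(dz_v).$$

The probability measures $\nu_v$ and bounded potentials $\psi_{uv}$ are unknown and may all differ. Define

$$K_{uv}(\mathbf z,\mathbf z')\triangleq\tfrac12\big[\psi_{uv}(z_u,z_v)+\psi_{uv}(z'_u,z'_v)-\psi_{uv}(z_u,z'_v)-\psi_{uv}(z'_u,z_v)\big].$$

We assume that $\mathbb P$ has *interaction strength* at most $J$, meaning $|K_e|\le J$ for every edge. This holds whenever $|\psi_e|\le J/2$.

Let $\mathcal H$ be any class of maps $\mathcal X^n\to\hat{\mathcal Y}^n$, and let $\ell$ be any loss with values in $[0,1]$. Write

$$\ell_v(h,\mathbf z)\triangleq\ell(y_v,h_v(\mathbf x)),\qquad L(h,\mathbf z)\triangleq\frac1n\sum_v\ell_v(h,\mathbf z),\qquad \overline L(h)\triangleq\mathbb E L(h,\mathbf Z),$$

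and $\mathrm{opt}\triangleq\inf_{h\in\mathcal H}\overline L(h)$. We assume that suprema over $\mathcal H$ are measurable and that empirical minimizers can be chosen measurably.

A *learner* $\mathcal A$ receives the inputs and labels of $\mathbf Z$ and the inputs $\mathbf X'$ of an independent copy $\mathbf Z'$. It predicts $\mathbf Y'$, possibly at random. Its expected average loss given the training example is $\overline L(\mathcal A\mid\mathbf Z)$, and $\overline L(\mathcal A)$ is the mean of this quantity.

**Definition 1.** Let the $\xi_j$ be independent uniform signs and the $u_j$ independent uniform sites. The Rademacher complexities on all sites and on $m$ random sites are

$$\overline{\mathfrak R}\triangleq\mathbb E\sup_{h}\frac1n\sum_{v}\xi_v\ell_v(h,\mathbf Z),\qquad \mathfrak R_m\triangleq\mathbb E\sup_{h}\frac1m\sum_{j=1}^m\xi_j\ell_{u_j}(h,\mathbf Z).$$

Both look at the outputs of $\mathcal H$ on one input at a time, so neither restricts how a hypothesis varies between inputs. Throughout, the learner is given $J$, an integer $m\ge1$, and a number

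$$\zeta\ge\mathfrak R_m+m/\sqrt n.$$

Suppose $|\{h(\mathbf x):h\in\mathcal H\}|\le e^M$ for every $\mathbf x$, where $M\ge1$. Massart's lemma gives $\mathfrak R_m\le\sqrt{2M/m}$, so with $m=\lceil(Mn)^{1/3}\rceil$ we may take

$$\zeta=4(M^2/n)^{1/6}.\tag{1}$$

## 3. Related Work

London et al. (2014; 2016) relax uniform collective stability to probabilistic and local versions. They treat MAP inference through margin losses, so their bounds do not compare against the best Hamming risk. Boll & Schnörr (2023) change the data model and retain bounded oscillations of the loss. The estimation bound of Keriven & Viegas (2026), for learning from one random graph, likewise assumes bounded differences.

For predictors that act on each site separately, Dagan et al. (2019) prove learnability under Dobrushin's condition, and Chen et al. (2026) obtain optimal rates. These results do not cover joint inference. To our knowledge, no earlier result gives vanishing excess risk from one example for arbitrary unstable predictors.

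Several of our tools are borrowed. Validating on a random part of a fixed instance is the basis of transduction (Vapnik, 1998). Swapping regions between two copies of a Markov field goes back at least to van den Berg (1993), and Dagan et al. (2019) also use the spin system that describes such swaps. The decoding problem in Section 6.3 is modeled on that of the toric code (Dennis et al., 2002); see Divi et al. (2026) for related local questions. Canceling bias by a signed mixture of operations is familiar from quantum error mitigation (Temme et al., 2017), where the noise is known. Here one mixture must work for all potentials at once, which is the purpose of Lemma 6.

## 4. Concentration and Swapping

We use the following inequality (Külske, 2003; Chatterjee, 2005), specialized from the form in Dagan et al. (2019).

**Theorem 1.** *Consider at most $n$ random variables. Suppose that changing variable $u$ changes the conditional law of variable $v$, given all the others, by at most $I_{uv}$ in total variation, and that $\sum_{u\ne v} I_{uv}\le1/2$ for all $v$. If changing one variable changes $F$ by at most $\lambda$, then*
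$$\Pr\{|F-\mathbb EF|\ge t\}\le2\exp\big(-t^2/(4n\lambda^2)\big).$$
*In particular, $\operatorname{Var}F\le8n\lambda^2$.*

For $\sigma\in\{\pm1\}^V$ write $\sigma_{uv}\triangleq\sigma_u\sigma_v$. For $\theta\in[-J,J]^E$, let $\mu_\theta(\sigma)\propto\exp(\sum_e\theta_e\sigma_e)$ be the zero-field Ising model. Tilting a law by $e^g$ moves it by at most $(\sup g-\inf g)/4$ in total variation. Hence Theorem 1 applies to both $\mathbb P$ and $\mu_\theta$ when $\Delta J\le1/2$.

Let $\mathbf U\triangleq(\mathbf Z',\mathbf Z)$, and let $\mathbf U^S$ be the pair obtained by exchanging the two examples on $S$. Define

$$w_S(\mathbf U)\triangleq\exp\Big(-2\sum_{e\in\partial S}K_e(\mathbf U)\Big),\qquad w_S(\sigma)\triangleq\exp\Big(-2\sum_{e\in\partial S}\theta_e\sigma_e\Big).$$

The second quantity is the factor by which $\mu_\theta(\sigma)$ changes when the spins in $S$ are flipped. Thus $\mathbb E_{\mu_\theta}w_S=1$.

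**Lemma 1.** *(a) The law of $\mathbf U^S$ has density $w_S$ with respect to $\mathbb P\otimes\mathbb P$. (b) The law of $(w_S(\mathbf U))_{S\subseteq V}$ is a mixture, over $\theta\in[-J,J]^E$, of the laws of $(w_S(\sigma))_{S\subseteq V}$ under $\mu_\theta$.*

*Proof.* Swaps preserve the base measure $\prod_v\nu_v\otimes\nu_v$. The combined potential of the two examples on an edge $e$ is $K_e$ plus a term invariant under all swaps. Swapping $S$ negates $K_e$ for $e\in\partial S$ and preserves it otherwise. This gives (a).

For (b), condition on the finite orbit of $\mathbf U$ under swaps, and fix a member $\mathbf u$. Then $\mathbf U$ is distributed as $\mathbf u^T$, where $T$ has probability proportional to $w_T(\mathbf u)$. Put $\theta_e=K_e(\mathbf u)$, and let $\sigma$ equal $-1$ exactly on $T$. Then $\sigma\sim\mu_\theta$ and $K_e(\mathbf u^T)=\theta_e\sigma_e$. □

## 5. Generalization Bounds

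Our main result is the following.

**Theorem 2.** *Suppose $\Delta J\le10^{-4}$. For every class $\mathcal H$ and integer $r\ge1$, there is a learner, which knows $G$ but not $\mathbb P$, such that*

$$\overline L(\mathcal A)\le\mathrm{opt}+2^{-r}+2^{b_r+5}\zeta.\tag{2}$$

*Moreover, with probability at least $1-\delta$ over the training example, $\overline L(\mathcal A\mid\mathbf Z)\le\overline L(\mathcal A)+2b_r\zeta\sqrt{\ln(2/\delta)}$.*

Since $b_r\le2\Delta^r$, the excess risk tends to zero whenever $\zeta$ does, provided $r$ grows slowly enough. By (1), excess risk $\epsilon$ is reached once $n\ge C(\epsilon,\Delta)M^2$. When $\zeta\le n^{-\Omega(1)}$, optimizing $r$ gives the rate $\exp(-\Omega(\sqrt{\ln n}))$ on two-dimensional grids and $O((\ln n)^{-1/\log_2\Delta})$ on general graphs.

**Theorem 3.** *For every class $\mathcal H$, there are learners with the following guarantees.*

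*(a) If the sites are independent, then $\overline L(\mathcal A)\le\mathrm{opt}+2\overline{\mathfrak R}$.*

*(b) If $G$ is a path and $J<\infty$, then $\overline L(\mathcal A)\le\mathrm{opt}+C\zeta^\gamma$, where $C,\gamma>0$ depend only on $J$.*

*(c) If $\Delta J\le1/2$, then $\overline L(\mathcal A)\le e^{4\Delta J}\,\mathrm{opt}+O(\Delta^3\zeta)$, and the learner need not know $G$.*

Part (a) shows the idea in its simplest form.

*Proof of Theorem 3(a).* Draw uniform signs $\xi_v$ and let $S=\{v:\xi_v=-1\}$. Let $\tilde{\mathbf Z}$ agree with $\mathbf Z$ on $S$ and with $\mathbf Z'$ elsewhere. Then $\tilde{\mathbf Z}\sim\mathbb P$, independently of $\xi$. The learner can find $\hat h$ minimizing $\sum_{v\in S}\ell_v(h,\tilde{\mathbf Z})$, and it predicts $\hat h(\tilde{\mathbf X})$ outside $S$. For any fixed $h$,

$$\sum_{v\notin S}\big[\ell_v(\hat h,\tilde{\mathbf Z})-\ell_v(h,\tilde{\mathbf Z})\big]\le\sum_v\xi_v\big[\ell_v(\hat h,\tilde{\mathbf Z})-\ell_v(h,\tilde{\mathbf Z})\big].$$

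So the expected total loss outside $S$ is at most $n\overline L(h)/2+n\overline{\mathfrak R}$. To predict on $S$, repeat with $-\xi$. □

With dependent sites, a hybrid of this kind is far from $\mathbb P$, and a hypothesis may behave arbitrarily on it. We therefore copy only a few patches.

**Definition 2.** A *splicing rule* of radius $r\ge1$ is a family of reals $c_{v,S}$, indexed by $v\in S\subseteq B_r(v)$, with $N_v\triangleq\sum_S|c_{v,S}|>0$ for each $v$. Put

$$p_v\triangleq\sum_Sc_{v,S}\,w_S.$$

The rule has *norm* $N\triangleq\max_vN_v$ and *bias* $\varepsilon\triangleq\max_v\mathbb E|p_v(\mathbf U)-1|$. We write $b=b_r$, and we let $\Lambda$ be any number with $\Lambda^{-1}\le w_S\le\Lambda$ whenever $c_{v,S}\ne0$.

The *splicing learner* has three steps.

1. Draw independent pairs $\omega_j=(v_j,S_j)$, for $j\in[m]$, from $\pi(v,S)\triangleq|c_{v,S}|/(nN_v)$. Set $\beta_j=N_{v_j}\operatorname{sign}(c_{v_j,S_j})$.
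2. Form $\tilde{\mathbf X}$ by replacing the test inputs on $S^*=\bigcup_jS_j$ with the training inputs.
3. Output $\hat h(\tilde{\mathbf X})$, where $\hat h\in\mathcal H$ minimizes $\frac1m\sum_j\beta_j\,\ell(Y_{v_j},h_{v_j}(\tilde{\mathbf X}))$.

Let $\tilde{\mathbf U}=\mathbf U^{S^*}$, with first component $\tilde{\mathbf Z}$. Since $v_j\in S^*$, the objective in step 3 equals $\frac1m\sum_j\beta_j\ell_{v_j}(h,\tilde{\mathbf Z})$. We may therefore regard $\hat h$ as a function of $(\tilde{\mathbf U},\omega)$.

Let $\mathbb P_1$ be the actual law of $(\tilde{\mathbf U},\omega)$, and put $W\triangleq\sum_{v,S}\pi(v,S)w_S$. We compare $\mathbb P_1$ with an ideal law $\mathbb P_0$. Under $\mathbb P_0$, we draw $\tilde{\mathbf U}\sim\mathbb P\otimes\mathbb P$, and then draw the $\omega_j$ independently with probabilities $\pi(v,S)\,w_S(\tilde{\mathbf U})/W(\tilde{\mathbf U})$. In particular,

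$$\mathbb P_0(v_j=v\mid\tilde{\mathbf U})\le\Lambda^2/n.\tag{3}$$

The first lemma says that $o(\sqrt n)$ patches leave the law of the whole input almost unchanged.

**Lemma 2.** *If $\Delta J\le1/2$ or $G$ is a path, then $\|\mathbb P_0-\mathbb P_1\|_{\rm TV}\le4\Lambda^2b^3m/\sqrt n$.*

*Proof.* We may assume $m\le\sqrt n$. With respect to $\mathbb P\otimes\mathbb P\otimes\pi^m$, the law $\mathbb P_1$ has density $w_{S^*}$ by Lemma 1(a), and $\mathbb P_0$ has density $W^{-m}\prod_jw_{S_j}$. If the centers $v_j$ are pairwise more than $2r+1$ apart, then $w_{S^*}=\prod_jw_{S_j}$. By (3) and $b_{2r+1}\le b^3$, this separation fails with $\mathbb P_0$-probability at most $\Lambda^2b^3m^2/(2n)$. Therefore

$$\|\mathbb P_0-\mathbb P_1\|_{\rm TV}\le\frac{\Lambda^2b^3m^2}{2n}+\mathbb E_0(1-W^m)_+\le\frac{\Lambda^2b^3m}{2\sqrt n}+m\,\mathbb E_0|W-1|.$$

By Lemma 1(b), it suffices to bound the last expectation under each $\mu_\theta$, where $\mathbb EW=1$. Now $W$ is an average of $n$ terms in $[0,\Lambda]$, and the $v$th term depends only on the spins in $B_{r+1}(v)$. One spin therefore changes $W$ by at most $\Lambda b^2/n$. If $\Delta J\le1/2$, Theorem 1 gives $\mathbb E|W-1|\le3\Lambda b^2/\sqrt n$. On a path, apply the same argument to the edge variables $\sigma_e$, which are independent. □

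The seams still distort the law of the sites whose labels we see. The next lemma identifies the distortion as $p_v$.

**Lemma 3.** *For every $h\in\mathcal H$,*

$$\mathbb E_0\,\frac1n\sum_vp_v(\tilde{\mathbf U})\big[\ell_v(\hat h,\tilde{\mathbf Z})-\ell_v(h,\tilde{\mathbf Z})\big]\le2\Lambda^3N\,\mathfrak R_m.$$

*Proof.* Condition on $\tilde{\mathbf U}$. The objective in step 3 is an average of $m$ i.i.d. terms with mean $(nW)^{-1}\sum_vp_v\ell_v(h,\tilde{\mathbf Z})$. Apply the usual symmetrization bound for an empirical minimizer, followed by contraction with $|\beta_j|\le N$. The conditional expectation of the left side is then at most

$$2WN\;\mathbb E_0\Big[\sup_{h'}\frac1m\sum_j\xi_j\ell_{v_j}(h',\tilde{\mathbf Z})\,\Big|\,\tilde{\mathbf U}\Big].$$

By (3), a uniform site and sign can be generated as follows: with probability $\Lambda^{-2}$ use $(v_j,\xi_j)$, and otherwise use a site from a residual law and a fresh sign. Apply Jensen's inequality to these extra choices. It shows that the displayed conditional expectation is at most $\Lambda^2$ times its value for uniform sites. Finally, $W\le\Lambda$ and $\tilde{\mathbf Z}\sim\mathbb P$. □

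The central step, proved in Section 6, is that one rule removes the distortion for every weakly interacting field.

**Lemma 4.** *If $\Delta J\le10^{-4}$, then for each $r\ge1$ there is a splicing rule of radius $r$, depending only on $G$, $J$ and $r$, with $N\le2^{b/2}$ and $\varepsilon\le2^{-r}$.*

*Proof of Theorem 2.* The labels of $\tilde{\mathbf Z}$ and $\mathbf Z'$ differ on at most $mb$ sites. Lemma 2 therefore gives

$$\overline L(\mathcal A)\le\mathbb E_0L(\hat h,\tilde{\mathbf Z})+5\Lambda^2b^3m/\sqrt n.\tag{4}$$

Replacing each $p_v$ by $1$ in Lemma 3 costs at most $\varepsilon$, and $\mathbb E_0L(h,\tilde{\mathbf Z})=\overline L(h)$. Hence

$$\overline L(\mathcal A)\le\mathrm{opt}+\varepsilon+2\Lambda^3N\,\mathfrak R_m+5\Lambda^2b^3m/\sqrt n.\tag{5}$$

Use the rule from Lemma 4. Since $|\partial S|\le\Delta b$, we may take $\Lambda=e^{b/5000}$. Both $2\Lambda^3N$ and $5\Lambda^2b^3$ are then at most $2^{b+5}$, which proves (2).

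The learner reads a given training site with probability at most $mb/n$. Changing that site changes $\overline L(\mathcal A\mid\mathbf Z)$ by at most $mb/n$, so Theorem 1 gives the second claim. □

*Proof of Theorem 3(c).* Take $r=1$ and $c_{v,\{v\}}=1$, with all other coefficients zero. This rule does not use $G$. It has $N=1$, $b\le\Delta+1$, and $\Lambda^{-1}\le p_v\le\Lambda$ for $\Lambda=e^{2\Delta J}$. Lemma 3 gives $\mathbb E_0L(\hat h,\tilde{\mathbf Z})\le\Lambda^2\overline L(h)+2\Lambda^4\mathfrak R_m$. Apply (4). □

## 6. Splicing Rules with Small Bias

We must approximate the constant $1$ by a combination of the weights $w_S$, using only sets that contain $v$ and lie near it. The coefficients may not depend on the $K_e$. On a path, a majority vote does this.

### 6.1. Paths

*Proof of Theorem 3(b).* Let $r$ be odd, and let $\operatorname{Maj}$ be the multilinear polynomial that computes the majority of $r$ signs. Its monomials have odd degree, and its coefficients have absolute sum at most $2^{r/2}$. Put $t_e=e^{-2J}e^{-2K_e}\in[e^{-4J},1]$, and define

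$$p_v=\operatorname{Maj}(t_{\rm left})\operatorname{Maj}(t_{\rm right}),$$

using the $r$ nearest edges on each side of $v$. If a side has fewer than $r$ edges, omit its factor.

Consider a monomial of $p_v$, with edge set $A$. Let $S$ consist of the sites separated from $v$ by an even number of edges of $A$. Then $\partial S=A$, so the monomial is a known multiple of $w_S$. Also $v\in S\subseteq B_r(v)$, because $A$ has an odd number of edges on each side that is used. This defines a splicing rule with $N\le2^r$ and $\Lambda=e^{4Jr}$.

Each factor is the expected majority of independent signs with means $t_e$. By Hoeffding's inequality it lies in $[1-2e^{-ar},1]$, where $a=e^{-8J}/2$. Thus $\varepsilon\le4e^{-ar}$. Inequality (5) also holds on paths, and it bounds the excess risk by $4e^{-ar}+e^{C'r}\zeta$ for some $C'=C'(J)$. Choose an odd $r$ nearest to $\ln(1/\zeta)/(2C')$. □

### 6.2. Comparison with a Fixed Noise Model

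On a general graph, we dominate all the unknown Ising models by one known random set. For the rest of Section 6, assume $\Delta J\le10^{-4}$. Write $\chi_D(S)\triangleq(-1)^{|D\cap S|}$, and let $D,D'$ range over the nonempty subsets of $V$ of even size. Define

$$k_\theta(S,S')\triangleq\mathbb E_{\mu_\theta}[w_Sw_{S'}].$$

We need the cluster expansion of Kotecký & Preiss (1986), in the following form (see Friedli & Velenik, 2017, Theorem 5.4). Give weights $z_\gamma$ to connected subgraphs $\gamma$ of $G$, and let $\Xi$ be the sum of $\prod z_\gamma$ over vertex-disjoint families. Suppose that $\sum_{\gamma\ni u}|z_\gamma|e^{|V(\gamma)|}\le c\le1$ for every vertex $u$. Then the Taylor series of $\ln\Xi$ converges absolutely, and the subgraphs in each term have connected union. The terms whose union contains $u$ have absolute sum at most $c$.

**Lemma 5.** *There are numbers $q_D\ge0$ and $g_{uu'}\ge0$, for $u\ne u'$, depending only on $G$ and $J$, such that*

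$$\sum_{D\ni u,u'}q_D\le g_{uu'}^2,\qquad\sum_{u'\ne u}4^{\operatorname{dist}(u,u')}g_{uu'}\le\frac14.\tag{6}$$

*Furthermore, for every $\theta\in[-J,J]^E$ there is a symmetric matrix $\Phi$ with $\sum_{D'}|\Phi_{DD'}|\le q_D$ and*

$$\ln k_\theta(S,S')=\sum_{D,D'}\Phi_{DD'}\,(1-\chi_D(S))(1-\chi_{D'}(S')).\tag{7}$$

(Pairs in different components have $g_{uu'}=0$ and contribute nothing to (6).)

*Proof.* **Expansion.** For couplings $\vartheta\in\mathbb R^E$, put $t_e=\tanh\vartheta_e$. Then

$$\Pi(\vartheta)\triangleq2^{-n}\sum_\sigma e^{\sum_e\vartheta_e\sigma_e}=\Xi\prod_e(1-t_e^2)^{-1/2},$$

where $\Xi$ uses the weights $z_\gamma=\prod_{e\in\gamma}t_e$ on connected subgraphs with positive even degrees. Suppose $\sum_{e\ni u}|t_e|\le1/5$ for every $u$. Each such subgraph has an Euler tour, and no more vertices than edges. The hypothesis of the expansion therefore holds with $c=\sum_{l\ge3}(e/5)^l<1/2$. The series for $-\frac12\ln(1-t_e^2)$ contribute at most $1/25$ at each vertex. Collecting terms gives

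$$\ln\Pi(\vartheta)=\sum_\kappa a_\kappa t^\kappa,\qquad\sum_{\kappa:\,u\in V(\kappa)}|a_\kappa t^\kappa|\le1.\tag{8}$$

Here $\kappa\in\mathbb N^E$ ranges over connected multigraphs with positive even degrees, and $a_\kappa$ depends only on $G$. Write $|\kappa|$ for the number of edges, so that $|V(\kappa)|\le|\kappa|$. Define

$$q_D\triangleq\sum_{\kappa:\,D\subseteq V(\kappa)}|a_\kappa|(4J)^{|\kappa|}.$$

**Proof of (7).** Let $\eta_e=\chi_e(S)$ and $\eta'_e=\chi_e(S')$, viewing an edge as a pair of sites. Then

$$k_\theta(S,S')=\Pi(\vartheta)/\Pi(\theta),\qquad\vartheta_e=\theta_e(\eta_e+\eta'_e-1).$$

The four values of $\tanh\vartheta_e$ are bounded in magnitude by $J,J,J,3J$. By Cauchy–Schwarz, its coefficients in the basis $1,\eta_e,\eta'_e,\eta_e\eta'_e$ have absolute sum at most $4J$. Hence $t^\kappa$ is a combination of products $\chi_A(S)\chi_{A'}(S')$, with $A,A'\subseteq V(\kappa)$ even and possibly empty, whose coefficients have absolute sum at most $(4J)^{|\kappa|}$.

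Let $\Phi_{DD'}$ be the coefficient of $\chi_D(S)\chi_{D'}(S')$ in $\ln k_\theta$. This matrix is symmetric and has the stated row sums. Finally, $\ln k_\theta$ vanishes when either argument is empty, so it equals

$$\ln k_\theta(S,S')-\ln k_\theta(S,\emptyset)-\ln k_\theta(\emptyset,S')+\ln k_\theta(\emptyset,\emptyset).$$

Expanding this expression gives (7).

**Proof of (6).** Let $g_{uu'}\triangleq\sum_\gamma(320J)^{|\gamma|}$, summed over simple paths from $u$ to $u'$. The second inequality follows from $\sum_{l\ge1}(1280\Delta J)^l\le1/4$. For the first, counting the subsets of $V(\kappa)$ gives

$$\sum_{D\ni u,u'}q_D\le\sum_{\kappa:\,u,u'\in V(\kappa)}|a_\kappa|(8J)^{|\kappa|}.$$

Split an Euler tour of $\kappa$ at $u$ and $u'$, and erase loops. This yields two simple paths from $u$ to $u'$ with $\gamma_1+\gamma_2\le\kappa$ as multisets of edges. Fix such a pair. Set $t_e=1/40$ on its edges and $t_e=8J$ elsewhere. These weights sum to at most $1/5$ at each vertex, and

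$$(8J)^{|\kappa|}\le(320J)^{|\gamma_1|+|\gamma_2|}\,t^\kappa\qquad\text{whenever }\kappa\ge\gamma_1+\gamma_2.$$

By (8), these $\kappa$ contribute at most $(320J)^{|\gamma_1|+|\gamma_2|}$ in total. Summing over the two paths gives $g_{uu'}^2$. □

Let $\Gamma$ be a random multiset containing an independent $\mathrm{Poisson}(q_D)$ number of copies of each $D$. Its *syndrome* $s\subseteq V$ is the set of sites covered an odd number of times. The law of $s$ does not depend on $\theta$, and

$$\varphi(S)\triangleq\mathbb E\chi_s(S)=\exp\Big(-\sum_Dq_D(1-\chi_D(S))\Big)\in(0,1].$$

**Lemma 6.** *For every $\theta\in[-J,J]^E$ and every real function $F(s)=\sum_S\hat F(S)\chi_s(S)$,*

$$\mathbb E_{\mu_\theta}\Big(\sum_S\hat F(S)\varphi(S)\,w_S\Big)^2\le\mathbb E\,F(s)^2.$$

*Proof.* Define $Q(S,S')=\sum_Dq_D(1-\chi_D(S))(1-\chi_D(S'))$. All matrix operations below are entrywise. By (7) and diagonal dominance, the matrices $A_\pm=(Q\pm\ln k_\theta)/2$ are positive semidefinite. By the Schur product theorem, so is

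$$e^Q-k_\theta=2e^{A_+}\sinh A_-.$$

The formula for $\varphi$ gives $\varphi(S)\varphi(S')e^{Q(S,S')}=\varphi(S\triangle S')$. The left side of the claim is therefore at most

$$\sum_{S,S'}\hat F(S)\hat F(S')\varphi(S\triangle S')=\mathbb EF(s)^2.\qquad\square$$

### 6.3. Decoding

We next show that the syndrome near $v$ reveals whether its bit at $v$ has been flipped.

**Lemma 7.** *Let $B=B_r(v)$. There is a function $f:2^B\to\{\pm1\}$ with $f(T\triangle\{v\})=-f(T)$ for all $T$, and $\Pr\{f(s\cap B)=-1\}\le4^{-(r+1)}$.*

*Proof.* Let $P$ be the law of $s\cap B$. In each pair $\{T,T\triangle\{v\}\}$, let $f$ equal $+1$ on a most likely member and $-1$ on the other. The error probability is $\tau/2$, where

$$\tau=\sum_T\min\{P(T),P(T\triangle\{v\})\}.$$

By maximal coupling, there are two copies $\Gamma,\Gamma'$ of the noise whose syndromes satisfy $(s\triangle s')\cap B=\{v\}$ with probability $\tau$.

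On this event, consider the hypergraph formed by all members of $\Gamma$ and $\Gamma'$. Its vertices of odd degree are exactly $s\triangle s'$. Every hyperedge has even size, so the component of $v$ contains a second vertex of odd degree, which must lie outside $B$. A shortest chain to that vertex gives distinct sites $v=u_0,u_1,\dots,u_l$, with $u_l\notin B$, and distinct hyperedges $D_j\ni u_{j-1},u_j$.

Fix the sites and the set $I\subseteq[l]$ of steps that use $\Gamma$. By the factorial moments of the Poisson law and (6), the probability that $\Gamma$ has distinct members serving these steps is at most $\prod_{j\in I}g^2_{u_{j-1}u_j}$. For $\Gamma'$ the corresponding bound is $\prod_{j\notin I}g^2_{u_{j-1}u_j}$. Under any coupling, the probability of both events is at most the geometric mean of these bounds, which is $\prod_{j=1}^lg_{u_{j-1}u_j}$.

The distances along the chain sum to at least $r+1$. Summing over $I$ and over the sites, (6) gives

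$$\tau\le4^{-(r+1)}\sum_{l\ge1}2^l4^{-l}=4^{-(r+1)}.\qquad\square$$

*Proof of Lemma 4.* Expand the function from Lemma 7 as $f(T)=\sum_{S\subseteq B}\hat f(S)\chi_T(S)$. Since $f$ is odd in the bit at $v$, only sets containing $v$ occur. Define

$$c_{v,S}\triangleq\hat f(S)\varphi(S).$$

Parseval's identity and Cauchy–Schwarz give $0<N_v\le2^{b/2}$. Apply Lemma 6 to $F(s)=f(s\cap B)-1$, noting that $\varphi(\emptyset)=w_\emptyset=1$. For every $\theta\in[-J,J]^E$,

$$\mathbb E_{\mu_\theta}(p_v-1)^2\le4\Pr\{f(s\cap B)=-1\}\le4^{-r}.$$

Lemma 1(b) now gives $\varepsilon\le2^{-r}$. □

## 7. Application

Consider classification with $k$ labels under Hamming loss. Let $\mathbf f(\mathbf x,\mathbf y)\in\{-R,\dots,R\}^d$ be an integer feature map. Unary and pairwise indicator templates on $G$, for example, have $R\le\Delta n$. Each $\mathbf w\in\mathbb R^d$ defines a conditional random field proportional to $\exp\langle\mathbf w,\mathbf f(\mathbf x,\mathbf y)\rangle$. Let $\mathcal H$ contain, for every $\mathbf w$, both its exact MAP predictor and the predictor that maximizes each exact marginal. Ties are broken by a fixed order.

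**Corollary 1.** *Suppose $\Delta J\le10^{-4}$. If $n\ge C(\epsilon,\Delta)\,d^2\ln^2(dknR)$, then one example suffices for expected Hamming risk at most $\mathrm{opt}+\epsilon$.*

*Proof.* Fix $\mathbf x$. As in Pachter & Sturmfels (2004), we count MAP outputs by their feature vectors. A MAP output is the first labeling that has its feature vector, so there are at most $(2R+1)^d$ of them.

Each comparison of two marginals at a site is the sign of a polynomial of degree at most $2dR$ in $(e^{w_1},\dots,e^{w_d})$. There are at most $nk^2$ comparisons. Any $t\ge d$ polynomials of degree at most $\delta$ in $d$ variables have at most $(8e\delta t/d)^d$ sign patterns, by the version of Warren's theorem in Goldberg & Jerrum (1995).

Thus (1) holds with $M=O(d\ln(dknR))$, and Theorem 2 applies. □

Only the data must be weakly dependent. The competing models may have arbitrarily large weights and may sit at a phase transition. On chains, Theorem 3(b) gives the same conclusion at a polynomial rate for any finite $J$. This includes hidden Markov data whose transition probabilities are bounded away from zero.

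## 8. Lower Bounds

Let $\|\Theta\|_\infty$ be the mixing norm of London et al. (2013). It equals $1+\max_i\sum_{j>i}\eta_{ij}$, where $\eta_{ij}$ is the largest total variation change in the law of $\mathbf Z_{j:n}$, given $\mathbf Z_{1:i}$, caused by changing $Z_i$.

**Theorem 4.** *In each case below, for arbitrarily large $n$, there are two distributions and a class of two binary predictors with the stated property under Hamming loss.*

*(a) The sites are independent, and every learner that commits to a member of $\mathcal H$ before seeing $\mathbf X'$ has excess risk at least $1/8$ on one of the distributions.*

*(b) $\|\Theta\|_\infty\le2$, and every learner has excess risk at least $1/8$ on one of the distributions.*

*(c) The graph has any prescribed degree $\Delta\ge3$, the interaction strength is at most $C/\Delta$ for a universal $C$, and every learner has excess risk at least $1/64$ on one of the distributions.*

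*Proof.* Index the distributions by a uniform sign $\alpha$. Each example uses its own independent sign $\xi$ of mean $1/2$. In all cases $\mathcal H=\{h,-h\}$.

(a) Let every label be $1$, let $X_1=\alpha\xi$, and let the other inputs be constant. Put $h_v(\mathbf x)=x_1$. The risks of $\alpha h$ and $-\alpha h$ are $1/4$ and $3/4$. Any guess of $\alpha$ from one example errs with probability at least $1/4$.

(b) Let the $Y_v$ be independent uniform signs. Set $X_1=\alpha\xi Y_1$ and $X_v=Y_{v-1}Y_v$ for $v>1$. Then $\mathbf Z_{i+2:n}$ is independent of $\mathbf Z_{1:i}$, so $\|\Theta\|_\infty\le2$. Put $h_v(\mathbf x)=x_1\cdots x_v$ and $T_v=1$.

(c) There is a universal $a>0$ such that, for every $\Delta\ge3$, arbitrarily large $\Delta$-regular graphs satisfy $|\partial S|\ge a\Delta|S|$ for all $|S|\le n/2$ (Bollobás, 1988). On such a graph, draw $\mathbf Y$ from the Ising model with $\psi_{uv}=Jy_uy_v/2$ and $J=4/(a\Delta)$. A configuration with at least $n/4$ minority spins has probability at most $e^{-n}$. Together these have probability at most $1/2$, so $\mathbb E(\frac1n\sum_vY_v)^2\ge1/8$. Hence some site, which we call $1$, satisfies $\frac1n\sum_v\mathbb E[Y_1Y_v]\ge1/8$. Set $X_1=\alpha\xi Y_1$ and keep the other inputs constant. Put $h_v(\mathbf x)=x_1$ and $T_v=Y_1Y_v$. The model is ferromagnetic, so $\mathbb ET_v\ge0$.

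In both (b) and (c), $Y_v=\alpha\xi T_vh_v(\mathbf X)$. With $\rho=\frac1n\sum_v\mathbb ET_v$, the predictor $\alpha h$ has risk $1/2-\rho/4$. The training example depends on $\alpha$ only through $\alpha\xi$, and $\mathbf X'$ is independent of $(\alpha,\xi',T')$. It follows that

$$\big|\mathbb E[Y'_v\mid\mathbf X,\mathbf Y,\mathbf X']\big|=\tfrac14\,\mathbb ET_v.$$

Every learner therefore has average risk at least $1/2-\rho/8$. The excess is at least $\rho/8$, where $\rho=1$ in (b) and $\rho\ge1/8$ in (c). □

The chain in (b) has hard constraints, so it is consistent with Theorem 3(b).

**Remark.** Uniform convergence can fail even for stable classes with small Rademacher complexity. Let the $X_v$ be independent fair bits, let $Y_v=0$, and use the absolute loss. For $\mathbf a\in\{0,1\}^n$, let every coordinate of $h^{\mathbf a}(\mathbf x)$ equal $\|\mathbf x-\mathbf a\|_1/n$. This class has collective stability $1$ and $\overline{\mathfrak R}\le n^{-1/2}$. Yet $h^{\mathbf X}$ has training loss $0$ and risk $1/2$. Thus Theorem 2 of London et al. (2013) does not hold as stated; its symmetrization step fails for joint predictors. Our proofs do not rely on it.

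## 9. Discussion

We have shown that weak interactions and low output complexity are enough to learn a structured predictor from one example. Collective stability helps in estimating the risk of a fixed hypothesis, but prediction does not require that estimate. For arbitrary predictors, the admissible interaction strength is of order exactly $1/\Delta$.

The quantitative picture is incomplete. The constant $10^{-4}$ is far from the Dobrushin threshold. The additive rate on general graphs is slow, because our bound on the norm of the splicing rule is exponential in the volume of a ball, and we make no claim that the rule can be computed efficiently. It remains open whether a polynomial additive rate holds on all bounded-degree graphs, whether the additive guarantee requires knowing the graph, and whether $M^2$ can be replaced by $M$ in the required size of the example.
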